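# A DIRECT PROOF OF STRONG CONVERGENCE TO ZEROES OF ACCRETIVE OPERATORS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Cho, Zhou and Kim for a Halpern-type proximal scheme with errors. The space is reflexive, its norm is uniformly Gâteaux differentiable, and its weakly compact convex sets have the fixed point property. The operator is accretive, has a zero and satisfies the range condition on a closed convex set. The proof does not use the convergence of the resolvents at infinity, which follows as a special case.

2020 Mathematics Subject Classification: 47H06, 47J25.

Key words and phrases: accretive operator, resolvent, Halpern iteration, asymptotic center, strong convergence.

## 1. Introduction

Let $A\subset E\times E$ be an accretive operator in a real Banach space $E$, with resolvents $J_r=(I+rA)^{-1}$, and let $C$ be a nonempty closed convex set such that

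$$\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA).\tag{1.1}$$

Strongly convergent methods for solving $0\in Az$ arise when the proximal point algorithm (Rockafellar [12]) is combined with the iteration of Halpern [3]. See Kamimura and Takahashi [5], Kamimura, Khan and Takahashi [4], and Aoyama and Toyoda [1]. Cho, Zhou and Kim [2] considered the scheme

$$x_{n+1}=\alpha_nu+\beta_nJ_{r_n}x_n+\gamma_nPe_n,\qquad n\ge0,\tag{1.2}$$

where $u,x_0\in C$, $P$ is a nonexpansive retraction of $E$ onto $C$, $\{e_n\}$ is bounded, and $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$ satisfy

(i) $\alpha_n+\beta_n+\gamma_n=1$,

(ii) $\sum_n\alpha_n=\infty$ and $\sum_n\gamma_n<\infty$,

(iii) $r_n\to\infty$.

Suppose that $E$ is reflexive with a uniformly Gâteaux differentiable norm, that its weakly compact convex sets have the fixed point property, and that $A^{-1}0\ne\emptyset$. Their main result [2, Theorem 3.1] is that, if $\alpha_n\to0$, then $\{x_n\}$ converges strongly to a zero of $A$.

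Two of these assumptions are absent from the printed statement, although its proof uses both. One is (1.1), which is imposed in the introduction of [2]. The other is $\alpha_n\to0$, which cannot be omitted: for $E=C=\mathbb R$, $A=I$, $u=1$ and $\alpha_n\equiv1$, we have $x_n=1$ for $n\ge1$, while $A^{-1}0=\{0\}$.

The proofs known to us follow the pattern used by Shioji and Takahashi [13] for Halpern's iteration. They rest on the theorem of Reich [11] and Takahashi and Ueda [15] that $J_tu$ converges strongly as $t\to\infty$. That theorem is proved by minimizing a convex function, extracting a strongly convergent subsequence, and showing that all cluster points coincide. The iterates are then compared with the curve $J_tu$ by a double limit, first in $n$ and then in $t$. A recursive inequality finishes the argument.

In this paper we apply the minimization to the iteration itself. We average the squared distances to the points $J_{r_n}x_n$ with the weights $\alpha_n$ of the scheme, and we choose a zero that minimizes the upper limit of these averages. The averages and the iterates then obey the same recursion, and one inequality gives convergence of the whole sequence. The curve $J_tu$, the subsequences, the comparison of cluster points and the double limit are no longer needed, and no Banach limit is used. We obtain the convergence of $\{J_{r_n}x_n\}$ without assuming $\alpha_n\to0$, so the choice $\alpha_n\equiv1$ also proves the theorem of Reich, Takahashi and Ueda.

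The closest earlier argument is Morales' proof [9] of Reich's theorem, as presented by Kohlenbach and Sipoş [6, Section 3]. From it, and from [11] and [15], we take the ideas of finding a zero $z$ in a set of minimizers and of testing minimality at $z+s(u-z)$. Passing from $x_n$ to $J_{r_n}x_n$ is also a known device; see [17] and [7]. Our contribution is the weighted function (3.3) and its use in Step 3 below. We do not discuss the weak convergence results of [2].

## 2. Preliminaries

We write $J$ for the normalized duality mapping, so that $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The norm of $E$ is *uniformly Gâteaux differentiable* if, for each $h\in E$, the quotient $(\|x+th\|-\|x\|)/t$ converges as $t\to0$, uniformly over $\|x\|=1$. In this case $J$ is single valued and, for each $h\in E$, the function $x\mapsto\langle h,Jx\rangle$ is uniformly continuous on bounded sets (see [14]).

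In such a space, $A$ is *accretive* if $\langle v-v',J(y-y')\rangle\ge0$ whenever $v\in Ay$ and $v'\in Ay'$. The resolvent $J_r:R(I+rA)\to D(A)$ is then single valued and nonexpansive. By definition, $y=J_rx$ if and only if $(x-y)/r\in Ay$. In particular, the fixed points of $J_r$ are the zeroes of $A$. Under (1.1), $J_r$ maps $C$ into $C$.

We need two elementary lemmas. The second is a form of a familiar fact (cf. [8], [16]).

**LEMMA 2.1.** *Let the norm of $E$ be uniformly Gâteaux differentiable, let $B\subset E$ be bounded, and let $h\in E$ and $\epsilon>0$. Then there is $s\in(0,1)$ such that*

$$\|x-sh\|^2\le\|x\|^2-2s\langle h,Jx\rangle+s\epsilon\qquad\text{for all }x\in B.$$

PROOF. With $j=J(x-sh)$, we have

$$2\|x-sh\|^2=2\langle x,j\rangle-2s\langle h,j\rangle\le\|x\|^2+\|x-sh\|^2-2s\langle h,j\rangle.$$

For small $s$, uniform continuity gives $\langle h,j\rangle\ge\langle h,Jx\rangle-\epsilon/2$ for all $x\in B$. □

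**LEMMA 2.2.** *Let $\{\alpha_n\}\subset[0,1]$ with $\sum_n\alpha_n=\infty$, let $\{b_n\}$ be bounded, and let $c_n\ge0$ with $\sum_nc_n<\infty$. If real numbers $d_n$ satisfy*

$$d_{n+1}\le(1-\alpha_n)d_n+\alpha_nb_n+c_n,\qquad n\ge0,$$

*then $\limsup_nd_n\le\limsup_nb_n$.*

PROOF. Put $b=\sup_{k\ge m}b_k$. By induction on $n\ge m$,

$$d_n-b\le(d_m-b)\prod_{k=m}^{n-1}(1-\alpha_k)+\sum_{k=m}^{n-1}c_k.$$

The product tends to $0$ as $n\to\infty$. Hence $\limsup_nd_n\le\sup_{k\ge m}b_k+\sum_{k\ge m}c_k$ for every $m$, and the assertion follows. □

## 3. Strong convergence theorems

We allow any bounded sequence $\{f_n\}$ in $C$ as the error term. The theorem of Cho, Zhou and Kim is the last assertion below with $f_n=Pe_n$.

**THEOREM 3.1.** *Let $E$ be a real reflexive Banach space with a uniformly Gâteaux differentiable norm, in which every nonexpansive self-mapping of a nonempty weakly compact convex set has a fixed point. Let $A\subset E\times E$ be accretive with $A^{-1}0\neq\emptyset$, and let $C$ be a closed convex set satisfying* (1.1). *Let $u,x_0\in C$, let $\{f_n\}\subset C$ be bounded, and define*

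$$x_{n+1}=\alpha_nu+\beta_nJ_{r_n}x_n+\gamma_nf_n,\qquad n\ge0,$$

*where $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$ satisfy* (i)–(iii). *Then $\{J_{r_n}x_n\}$ converges strongly to a zero $z$ of $A$. If also $\alpha_n\to0$, then $\{x_n\}$ converges strongly to $z$.*

PROOF. By (1.1), all the iterates are defined and lie in $C$. Put $y_n=J_{r_n}x_n$ and $v_n=(x_n-y_n)/r_n\in Ay_n$. The proof has three steps.

**Step 1.** *Basic estimates.*

Let $p$ be any zero of $A$, and put $M=\max\{\|x_0-p\|,\|u-p\|,\sup_n\|f_n-p\|\}$. By induction, $\|y_n-p\|\le\|x_n-p\|\le M$. Hence $v_n\to0$ by (iii). Since $y_n=J_1(y_n+v_n)$, we have

$$\|y_n-J_1x\|\le\|y_n-x\|+\|v_n\|,\qquad x\in C.\tag{3.1}$$

Write $a_n=\|y_n-p\|^2$ and $j_n=J(y_n-p)$. Accretivity gives $\langle x_{n+1}-y_{n+1},j_{n+1}\rangle\ge0$. Using $2\langle y_n-p,j_{n+1}\rangle\le a_n+a_{n+1}$ and $\beta_n\le1-\alpha_n$, we get

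$$2a_{n+1}\le2\langle x_{n+1}-p,j_{n+1}\rangle\le2\alpha_n\langle u-p,j_{n+1}\rangle+(1-\alpha_n)(a_n+a_{n+1})+2M^2\gamma_n,$$

that is,

$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\big(2\langle u-p,j_{n+1}\rangle-a_{n+1}\big)+2M^2\gamma_n.\tag{3.2}$$

**Step 2.** *Choice of $z$.*

For $x\in E$, put $\varphi_0(x)=\|y_0-x\|^2$ and

$$\varphi_{n+1}(x)=(1-\alpha_n)\varphi_n(x)+\alpha_n\|y_{n+1}-x\|^2,\qquad\varphi(x)=\limsup_{n\to\infty}\varphi_n(x).\tag{3.3}$$

Each $\varphi_n$ is a convex combination of the functions $\|y_k-\cdot\|^2$, and $\{y_k\}$ is bounded. So $\varphi$ is convex and bounded on bounded sets, hence continuous, and $\varphi(x)\to\infty$ as $\|x\|\to\infty$. By reflexivity, the set $K$ of minimizers of $\varphi$ over $C$ is nonempty, convex and weakly compact.

For $x\in C$, apply Lemma 2.2 with $c_n=0$ and

$$d_n=\varphi_n(J_1x)-\varphi_n(x),\qquad b_n=\|y_{n+1}-J_1x\|^2-\|y_{n+1}-x\|^2.$$

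By (3.1), $\limsup_nb_n\le0$, and therefore $\varphi(J_1x)\le\varphi(x)$. Thus $J_1$ maps $K$ into itself and has a fixed point $z\in K$. This point is a zero of $A$.

**Step 3.** *$y_n\to z$.*

Take $p=z$ in Step 1, and let $\epsilon>0$. By Lemma 2.1 with $h=u-z$, there is $s\in(0,1)$ such that the point $w=z+s(u-z)\in C$ satisfies

$$\|y_n-w\|^2+2s\langle u-z,j_n\rangle-a_n\le s\epsilon,\qquad n\ge0.\tag{3.4}$$

Now put

$$d_n=sa_n+\varphi_n(w)-(1-s)\varphi_n(z).$$

Multiply (3.2) by $s$, and use (3.3) at $w$ and at $z$. Together with (3.4), this gives

$$\begin{aligned}d_{n+1}&\le(1-\alpha_n)d_n+\alpha_n\big(\|y_{n+1}-w\|^2+2s\langle u-z,j_{n+1}\rangle-a_{n+1}\big)+2sM^2\gamma_n\\&\le(1-\alpha_n)d_n+\alpha_ns\epsilon+2sM^2\gamma_n.\end{aligned}$$

By Lemma 2.2, $\limsup_nd_n\le s\epsilon$, and so

$$\limsup_{n\to\infty}\big(sa_n+\varphi_n(w)\big)\le(1-s)\varphi(z)+s\epsilon.\tag{3.5}$$

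Both terms on the left are nonnegative. Dropping the first and using $\varphi(z)\le\varphi(w)$, we find $\varphi(z)\le\epsilon$. Dropping the second instead, we find

$$\limsup_{n\to\infty}a_n\le\frac{1-s}{s}\,\varphi(z)+\epsilon.$$

Since $z$ does not depend on $\epsilon$, the first bound shows that $\varphi(z)=0$. The second then shows that $a_n\to0$, that is, $y_n\to z$.

Finally, since $\gamma_n\to0$,

$$x_{n+1}-z-\alpha_n(u-z)=\beta_n(y_n-z)+\gamma_n(f_n-z)\to0.\tag{3.6}$$

Hence $x_n\to z$ if $\alpha_n\to0$. □

The next result identifies the limit and shows exactly when the condition $\alpha_n\to0$ is needed. Part (b) contains the theorem of Reich, Takahashi and Ueda in the form quoted in [2, Lemma 2.2].

**COROLLARY 3.2.** *Under the assumptions of Theorem 3.1, without the condition $\alpha_n\to0$, the following hold:*

(a) *$z$ is the only zero of $A$ such that $\langle u-z,J(p-z)\rangle\le0$ for all $p\in A^{-1}0$.*

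(b) *$J_tu\to z$ strongly as $t\to\infty$.*

(c) *$\{x_n\}$ converges strongly to a zero of $A$ if and only if $\alpha_n\to0$ or $u\in A^{-1}0$.*

PROOF. (a) Let $p\in A^{-1}0$. Lemma 2.2, applied to (3.2), gives

$$\|z-p\|^2\le2\langle u-p,J(z-p)\rangle-\|z-p\|^2,$$

which is the required inequality. If another zero $z'$ has the same property, adding the two inequalities gives $\|z-z'\|^2\le0$.

(b) With $\alpha_n\equiv1$ and $x_0=u$, we have $x_n\equiv u$. So Theorem 3.1 and (a) give $J_{r_n}u\to z$ for every sequence $r_n\to\infty$.

(c) If $x_n\to q\in A^{-1}0$, then $\|y_n-q\|\le\|x_n-q\|$ forces $q=z$. By (3.6), $x_n\to z$ if and only if $\alpha_n\to0$ or $u=z$. By (a), $u=z$ if and only if $u\in A^{-1}0$. □

REMARK. The fixed point property is used once, for the set $K$ in Step 2. A recent preprint [10] announces that every nonexpansive self-mapping of a nonempty bounded closed convex subset of a real reflexive Banach space has a fixed point. That result would make this hypothesis automatic. Nothing above depends on it.
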